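\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Minimal Width of Locally Interpolating ReLU Networks with Application to Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Both good and bad interpolating empirical risk minimizers can be obtained by correcting a histogram on cubes of radius $t$ around the $n$ samples. M\"ucke and Steinwart realized such predictors in dimension $d$ by ReLU networks with two hidden layers of widths $4dn$ and $2n$. Since interpolation alone needs only about $\sqrt n$ neurons, one may expect these widths to be far from necessary. We show that the linear growth cannot be avoided, and we determine its constant. For $d\ge2$ and $t=n^{-\tau}$ with $\tau>1$, the least number of neurons is asymptotically $dn/\lfloor d+\frac{d-1}{\tau-1}\rfloor$, away from the jumps of this function, and nearly all of them must lie in the first layer. With a third hidden layer, order $\sqrt n$ is necessary and sufficient for every radius. The obstruction survives approximation: unless the first layer has linear width, two hidden layers of widths $p_1,p_2$ incur a uniform error of order $n/(p_1p_2)$, up to a logarithm and over a polynomial range of sizes. No bound on the weights is assumed.
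\end{abstract}

\section{Introduction}

It is by now well understood that a predictor may fit noisy labels exactly and still learn at the optimal rate, see e.g.~\cite{BRT,BMR}. In the known examples the predictor usually splits into a regular part, which does the learning, and spikes, which fit the labels and matter only close to the samples.

M\"ucke and Steinwart \cite{MS} built this splitting into empirical risk minimization (ERM) over ReLU networks. They start from an arbitrary histogram and \emph{inflate} it, that is, they correct it on a small cube around each sample. The result is a global minimizer of the empirical risk whose learning behavior, good or bad, is that of the chosen histogram. Their networks have two hidden layers with $4dn$ and $2n$ neurons. Lin, Wang, and Zhou \cite{LWZ} later obtained good global minima for further classes of regression functions, using logarithmic depth and again a first layer whose width is of order $n$.

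The known lower bounds do not explain such widths. Two hidden layers of width $\mathcal O(\sqrt n)$ interpolate any $n$ samples with distinct inputs \cite{Huang,YSJ}, and counting parameters gives nothing beyond $\sqrt n$. Linear predictors with $p$ features that fit noise have an excess risk of order at least $n/p$ \cite{GB}, but this does not cover trained hidden layers. One hidden layer cannot produce localized functions at all \cite{CLM,WQ}, whereas two hidden layers can represent every ReLU network \cite{Two}. Finally, the strong separations between adjacent depths in \cite{Safran} concern specially designed targets in growing dimension. In this paper we determine what it costs to keep the corrections local.

First, we find the least number of neurons with which two hidden layers inflate a histogram at radius $t=n^{-\tau}$. The corrections need order $\sqrt n$ neurons for $1/d<\tau\le1/2$ and order $1/t$ for $1/2<\tau<1$. For $\tau>1$ the number is linear in $n$, and its leading constant is an explicit step function of $\tau$ that equals $1$ for $\tau>d$. For the radius used in \cite{MS} it follows that $(4d+2)n$ neurons can be reduced to $(1+o(1))n$, but not to $n/2$. A third hidden layer reduces the number to order $\sqrt n$ for all radii.

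Second, we show that the need for a wide first layer is not an artifact of exact representation. If $p_1\le cn$, then fitting the labels on small cubes causes an error of about $n/(p_1p_2)$ somewhere away from the samples. We match this bound up to a logarithm.

Section \ref{sec:exact} treats exact inflations. Section \ref{sec:approx} treats approximate ones and discusses the results. The proofs are in the appendices: Appendix \ref{app:local} studies a network near one sample, Appendix \ref{app:random} contains the probabilistic estimates, Appendix \ref{app:build} the constructions, and Appendix \ref{app:proofs} combines them.

\section{Inflated histograms revisited}\label{sec:exact}

We fix $d\ge2$ and write $X:=B_\infty:=[-1,1]^d$, $Y:=[-1,1]$, and $u_+:=\max\{u,0\}$. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$. The data set $D=((x_1,y_1),\dots,(x_n,y_n))$ is drawn i.i.d.~from a distribution $P$ with marginal $P_X$ and regression function $f^*$. We put $D_X:=\{x_1,\dots,x_n\}$ and $D_X^{+t}:=\bigcup_i(x_i+tB_\infty)$. The following assumption is in force throughout.

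\begin{assumption}\label{ass}
$P$ has a bounded Lebesgue density on $X\times Y$.
\end{assumption}

Almost surely, then, the labels are distinct, the first coordinates of the inputs are distinct, and no hyperplane contains $d+1$ inputs. We write \emph{w.h.p.}~for ``with probability tending to one as $n\to\infty$''. Constants $c,C>0$ may change from line to line, and they depend only on $d$, $P$, and the fixed exponents of the statement at hand.

\subsection{Networks and Inflations}

Let $\cA_{p_1,\dots,p_L}$ be the set of functions on $X$ computed by fully connected ReLU networks with $L$ hidden layers of widths $p_1,\dots,p_L$, an affine output, and arbitrary real weights and biases. Such a network has $p_1+\dots+p_L$ \emph{neurons}. Its \emph{first-layer hyperplanes} are the zero sets of the non-constant affine functions that enter its first hidden layer.

We fix cell widths $s=s_n\in(0,1]$ with $ns^d\to\infty$. A \emph{histogram} is a function $h:X\to Y$ that is constant on the cells of a cubic grid of width $s$. The offset of the grid and the values of $h$ are arbitrary and may depend on $D$. We write $\Gamma_h$ for the union of the grid hyperplanes. At most $J:=\lceil 2/s+1\rceil^d=o(n)$ cells meet $X$.

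\begin{definition}[Inflation]
A network $f$ is a \emph{$t$-inflation} of a histogram $h$ if $f(x_i)=y_i$ for all $i$, and $f(x)=h(x)$ for all $x\in X$ whose $\|\cdot\|_\infty$-distance to $D_X\cup\Gamma_h$ exceeds $t$. We denote by $N_L(h,t)$ the least number of neurons of a $t$-inflation of $h$ with $L$ hidden layers.
\end{definition}

Every inflation has zero training error and is thus an ERM for the least squares loss. The good and bad interpolating networks of \cite{MS} are inflations whose spikes have a particular shape. Our definition leaves the shape free.

\subsection{The Minimal Number of Neurons}

We begin with the limit $t\to0$, where the answer is deterministic.

\begin{proposition}[Vanishing Radius]\label{prop:zero}
Let $x_1,\dots,x_n$, $n>d$, be interior points of $X$ of which no $d+1$ lie on a hyperplane, and let $b_1,\dots,b_n\ne0$. Consider the least $p_1$ such that, for some $p_2$, there is a $g\in\cA_{p_1,p_2}$ with $g(x_i)=b_i$ for all $i$ and $g=0$ outside $D_X^{+t}$. For all sufficiently small $t>0$ we have $n\le p_1\le n+d$.
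\end{proposition}

The dimension cancels because each spike needs $d$ first-layer hyperplanes, while each hyperplane can serve $d$ spikes. For larger radii a hyperplane can serve more of them. A typical sample belongs to about $n^{k-1}t^{k-d}$ sets of $k$ samples that lie within distance $t$ of a hyperplane. For $t=n^{-\tau}$ with $\tau>1$, this is a positive power of $n$ if $k$ is smaller than
\begin{equation}\label{eq:kappa}
\kappa:=d+\frac{d-1}{\tau-1}\,,
\end{equation}
and a negative power if $k>\kappa$. Our main result shows that this threshold determines the size of the network.

\begin{theorem}[Two Hidden Layers]\label{thm:two}
The following statements hold w.h.p., simultaneously for all histograms $h$.
\begin{enumerate}
\item[i)] Let $t=n^{-\tau}$ with $\tau>1$, and let $\eta>0$. Then
\[
\Bigl(\frac d{\lfloor\kappa\rfloor}-\eta\Bigr)n\;\le\;N_2(h,t)\;\le\;\Bigl(\frac d{\lceil\kappa\rceil-1}+\eta\Bigr)n\,.
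\]
The lower bound holds for the width of the first layer alone, however wide the second layer is.
\item[ii)] Let $t=n^{-\tau}$ with $1/d<\tau<1$. Then
\[
c\,n^{\max\{\tau,1/2\}}\;\le\;N_2(h,t)\;\le\;C\,n^{\max\{\tau,1/2\}}+(2d+1)J\,.
\]
The last term is the cost of $h$ itself and can be omitted for $h=0$.
\item[iii)] For all $t>0$ we have $N_2(h,t)\le n+C\sqrt n+(2d+1)J$.
\end{enumerate}
\end{theorem}

Unless $\kappa$ is an integer, part i) says that $N_2(h,t)/n\to d/\lfloor\kappa\rfloor$ in probability. In the plane, for example, the limit is $1$ for $\tau>2$, it is $2/3$ for $3/2<\tau<2$, and it is $1/2$ for $4/3<\tau<3/2$. One more layer removes the dependence on the radius.

\begin{theorem}[Three Hidden Layers]\label{thm:three}
W.h.p., all histograms $h$ and all $t>0$ satisfy
\[
\sqrt n-d-1\le N_3(h,t)\le C\sqrt n\,.
\]
The lower bound holds for every number of layers.
\end{theorem}

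These smaller networks lose nothing statistically.

\begin{corollary}[Good and Bad ERMs]\label{cor:erm}
For $t=n^{-\tau}$ with $\tau>1$, the upper bounds of Theorems \ref{thm:two} and \ref{thm:three} are w.h.p.~achieved by inflations $f$ with $\|f-h\|_{L_2(P_X)}^2\le C/(ns)$.
\end{corollary}

The term $1/(ns)$ is below the usual variance term $1/(ns^d)$ of the empirical histogram $h_D$, see \cite[Chapter 4]{GKKW}. The choice $h=h_D$ therefore gives an ERM with the consistency and the learning rates of $h_D$, while $h=-h_D$ gives an ERM that converges to $-f^*$ at the same rates.

\section{Approximate inflation with ReLU networks}\label{sec:approx}

We now drop the histogram together with all exact identities. We only ask that a network be close to the labels near the samples and close to the regression function away from them.

\begin{definition}[Uniform Inflation Error]
For $0<w\le t$ and $f:X\to\R$ we set
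\[
\cE_{w,t}(f):=\max\Bigl\{\;\max_i\sup_{X\cap(x_i+wB_\infty)}|f-y_i|\,,\;\sup_{X\setminus D_X^{+t}}|f-f^*|\;\Bigr\}.
\]
\end{definition}

The inner cubes correspond to the plateaus of the spikes in \cite{MS}, where $w=2t/3$. In this section we assume that $f^*$ is $\alpha$-H\"older continuous with $\alpha\in(0,1]$. We fix exponents $\tau'>\tau>1$ and $0<\beta<\min\{\alpha,(\tau-1)/2\}$, and we consider $t=n^{-\tau}$ and $w=w_n\in[n^{-\tau'},t]$.

\begin{theorem}[Lower Bound]\label{thm:leak}
There is a $c>0$ such that w.h.p.~the following holds. For all $p_1,p_2$ with $p_1\le cn$ and $n\le p_1p_2\le n^{1+\beta}$, every $f\in\cA_{p_1,p_2}$ satisfies
\[
\cE_{w,t}(f)\;\ge\;\frac{c}{\ln(et/w)}\cdot\frac n{p_1p_2}\,.
\]
\end{theorem}

The next theorem shows that the rate, the restriction on $p_1$, and the restriction to two hidden layers are all essential. We take $f^*=0$ in order to isolate the cost of the spikes.

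\begin{theorem}[Sharpness]\label{thm:sharp}
Let $f^*=0$ and $w\le tn^{-d}$. Then w.h.p.~the following statements hold.
\begin{enumerate}
\item[i)] For all $p_1,p_2$ with $d+5\le p_1\le n$ and $p_1p_2\le n^{1+\beta}$, some $f\in\cA_{p_1,p_2}$ satisfies $\cE_{w,t}(f)\le Cn/(p_1p_2)$.
\item[ii)] Some $f\in\cA_{p_1,p_2}$ with $p_1\le Cn$ and $p_2\le C$ satisfies $\cE_{w,t}(f)=0$.
\item[iii)] Some $f$ with three hidden layers and at most $C\sqrt n$ neurons satisfies $\cE_{w,t}(f)=0$. Here $w\le 2t/3$ suffices.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion of results.}
First, let us return to the networks of \cite{MS}. Their radius is smaller than the least gap between the first coordinates of the samples. By the birthday bound, this gap is w.h.p.~below $n^{-\tau}$ for each $\tau<2$. Since $N_2(h,t)$ is non-increasing in $t$, Theorem \ref{thm:two} shows that the optimal number of neurons for their radius lies between
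\[
\Bigl(\frac d{2d-1}-o(1)\Bigr)n\qquad\text{and}\qquad(1+o(1))\,n\,.
\]
Thus the factor $d$ and the linear width of the second layer can be removed, but the linear width of the first layer cannot.

Second, the obstruction is not a lack of parameters. The architectures with widths $(C\sqrt n,C\sqrt n)$, $(Cn,C)$, and $(C\sqrt n,C\sqrt n,C\sqrt n)$ all have order $n$ weights, and all of them interpolate. The last two can keep their corrections local. The first one cannot: for $w=2t/3$ its uniform inflation error stays bounded away from zero, whichever training algorithm is used. Moreover, let $\tau=2$ and $\gamma:=\alpha/(2\alpha+d)$, and suppose that $\cE_{w,t}$ is to attain the minimax rate $(\ln n/n)^\gamma$ for the uniform norm \cite{Stone}. Then two hidden layers need either $p_1>cn$ or $p_1p_2\ge n^{1+\gamma}/\ln^2n$.

Third, our lower bounds concern interpolants whose corrections are local, exactly or in the uniform norm. They do not apply to every ERM with small excess risk, since the $L_2(P_X)$-norm does not see thin ridges that cross the whole domain. We also leave open the exact order for $\tau=1$, the constant for integer $\kappa$, and the necessity of the logarithm in Theorem \ref{thm:leak}.

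\begin{thebibliography}{99}\small
\bibitem{BMR} P.~Bartlett, A.~Montanari, and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica} 30, 2021.
\bibitem{BRT} M.~Belkin, A.~Rakhlin, and A.~Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math.~Ann.} 316, 2000.
\bibitem{Two} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.
\bibitem{CLM} C.~Chui, X.~Li, and H.~Mhaskar. Neural networks for localized approximation. \emph{Math.~Comp.} 63, 1994.
\bibitem{GB} N.~Ghosh and M.~Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
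\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem{Huang} G.-B.~Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Trans.~Neural Netw.} 14, 2003.
\bibitem{Kahn} J.~Kahn. A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \emph{Random Structures Algorithms} 8, 1996.
\bibitem{LWZ} S.-B.~Lin, Y.~Wang, and D.-X.~Zhou. Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets. arXiv:2111.14039.
\bibitem{MS} N.~M\"ucke and I.~Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.
\bibitem{Safran} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\bibitem{SRV} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? \emph{SODA}, 2024.
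\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks} 119, 2019.
\bibitem{Shmalo} Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
\bibitem{Stone} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann.~Statist.} 10, 1982.
\bibitem{WQ} M.-X.~Wang and Y.~Qu. Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293.
\bibitem{YSJ} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Local structure of ReLU networks}\label{app:local}

On a convex region that meets no first-layer hyperplane, a network is one layer shallower. This observation has been used for lower bounds before, see e.g.~\cite{SRV}. Our first lemma combines it with two other known facts: cells with few facets are unbounded, as exploited in \cite{HS}, and kinks on distinct hyperplanes do not cancel, see e.g.~\cite{Shmalo}.

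\begin{lemma}[A Spike Needs $d$ Hyperplanes]\label{lem:exact}
Let $O\subset X$ be an open cube and $Q\subset O$ a closed cube. If $f\in\cA_{p_1,p_2}$ is constant on $O\setminus Q$ but not on $O$, then at least $d$ first-layer hyperplanes meet $O$.
\end{lemma}

\begin{proof}
A non-empty intersection of at most $m$ open half-spaces in an affine space of dimension $m\ge1$ contains a ray from each of its points. Indeed, either some direction is orthogonal to all inner normals, or these normals form a basis and some direction has inner product $1$ with each of them.

Suppose that at most $d-1$ first-layer hyperplanes meet $O$. Let $U$ be a component of the complement of these hyperplanes in $\R^d$ that meets $O$. All first-layer neurons are affine on the convex set $U\cap O$. After merging terms, we thus have
\[
f=A+\sum_{l=1}^kc_l|\ell_l|\qquad\text{on }U\cap O,
\]
where $A$ and the $\ell_l$ are affine, $c_l\ne0$, and the $H_l:=\{\ell_l=0\}$ are distinct hyperplanes that meet $U\cap O$.

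Assume $k\ge1$. By our first remark, applied in $H_1$, the set $H_1\cap U$ contains a ray starting in $O$. Hence $H_1\cap U\cap(O\setminus Q)$ is a non-empty, relatively open subset of $H_1$, and it contains a point that lies on no other $H_l$. At this point $f$ is not differentiable, although it is locally constant. Therefore $k=0$.

Since $U$ also contains a ray starting in $O$, the open set $U\cap(O\setminus Q)$ is non-empty. So $A$ equals the constant value of $f$ on $O\setminus Q$. This holds for every $U$, and by continuity $f$ is constant on $O$, a contradiction.
\end{proof}

For the approximate version we need an inequality for exponential sums. Inequalities of this type are studied in \cite{BE}, and we include the short standard argument.

\begin{lemma}\label{lem:exp}
Let $F(u)=\sum_{j=1}^kc_je^{\mathrm i\omega_ju}$ with $c_j\in\mathbb C$ and $\omega_j\in\R$. Then for all $G>0$ we have
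\[
|F(0)|^2\le\frac1{2G}\int_{G\le|u|\le5kG}|F(u)|^2\,du\,.
\]
\end{lemma}

\begin{proof}
Let $(e_l)$ be an orthonormal basis of the span of the exponentials in $L_2[0,4kG]$. The integral of $\sum_l|e_l|^2$ is at most $k$, so this sum is at most $1/(4G)$ at some $u_0\in[0,4kG]$. Hence every $\tilde F$ in the span satisfies $|\tilde F(u_0)|^2\le\frac1{4G}\int_0^{4kG}|\tilde F|^2$. The span is translation invariant. Writing $I$ for the integral in the assertion, we obtain
\[
M:=\max_{|u|\le G}|F(u)|^2\le\frac1{4G}\int_{|u|\le5kG}|F|^2\le\frac M2+\frac I{4G}\,.\qedhere
\]
\end{proof}

\begin{lemma}[Shallow Spikes Leak]\label{lem:leak}
Let $k\ge1$, $0<w\le t$, and $T\ge300k^2t$. Suppose that on $TB_\infty$ the function $f$ is an affine function plus a linear combination of at most $k$ ReLU neurons. If $f\ge\eta$ on $wB_\infty$ and $|f|\le\e$ on $TB_\infty\setminus tB_\infty$, then
\[
\eta\le17\,k\,\e\ln(et/w)\,.
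\]
\end{lemma}

\begin{proof}
By restricting $f$ we may assume $d=2$ and $T=300k^2t$. Put $G:=2t$ and $R:=5kG$. We only use that $f\ge\eta$ on the disc of radius $w$ and that $|f(x)|\le\e$ for $G\le\|x\|_2\le T$.

\emph{Choice of a rectangle.} Draw $z$ uniformly from $\{T/4\le\|z\|_2\le T/2\}$. It lies within distance $3R$ of a given line with probability at most $6RT/(3\pi T^2/16)<1/(2k)$. So we can fix $z$ such that both $z$ and $-z$ have distance more than $3R$ from all kink lines. We rotate the coordinates $(u,v)$ so that $z=(0,\varrho)$, where $\varrho>2R$.

The rectangle $\Pi:=[-R,R]\times[-\varrho-2R,\varrho+2R]$ lies in the disc of radius $T$. It is the convex hull of its two ends $[-R,R]\times[\pm\varrho-2R,\pm\varrho+2R]$, and these meet no kink line. Every kink line that meets $\Pi$ therefore separates the two ends. On $\Pi$ we can thus write
\[
f(u,v)=A(u,v)+\sum_jc_j(v-\lambda_ju-\mu_j)_+\,,
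\]
where $A$ is affine, the sum has at most $k$ terms, and $|\lambda_ju+\mu_j|<\varrho-2R$ for $|u|\le R$.

\emph{Second differences.} For $0<\delta\le2G$, $|u|\le R$, and $v\in\R$ let
\[
S_\delta(u,v):=\sum_jc_j\bigl(\delta-|v-\lambda_ju-\mu_j|\bigr)_+\,.
\]
This equals $f(u,v+\delta)-2f(u,v)+f(u,v-\delta)$ if $|v|\le\varrho$, and it vanishes otherwise. For $G\le|u|\le R$, the function $f(u,\cdot)$ is bounded by $\e$ on $\Pi$ and has at most $k+1$ affine pieces. Its total variation is hence at most $4k\e$, which gives
\[
\|S_\delta(u,\cdot)\|_2^2\le\|S_\delta(u,\cdot)\|_\infty\|S_\delta(u,\cdot)\|_1\le4\e\cdot8k\e\delta\,.
\]
At each fixed frequency, the Fourier transform of $S_\delta(u,\cdot)$ is an exponential sum in $u$ as in Lemma \ref{lem:exp}. That lemma and Plancherel's identity yield
\begin{equation}\label{eq:second}
\|S_\delta(0,\cdot)\|_2^2\le\frac{2R}{2G}\cdot32k\e^2\delta=160\,k^2\e^2\delta\,.
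\end{equation}

\emph{Summation over scales.} Let $m(r)$ be the mean of $f(0,\cdot)$ over $[-r,r]$. For $r\le G$, the mean of $S_{2r}(0,\cdot)$ over $[-r,r]$ equals $3(m(3r)-m(r))$. By \eqref{eq:second} and the Cauchy--Schwarz inequality its absolute value is at most $13k\e$. Hence $|m(3r)-m(r)|\le5k\e$. For $r=G$ the same mean differs from $-2m(G)$ by at most $2\e$, so that $|m(G)|\le8k\e$. With $j:=\lceil\log_3(G/w)\rceil$ we conclude that
\[
\eta\le m(3^{-j}G)\le(8+5j)k\e\le17k\e\ln(et/w)\,.\qedhere
\]
\end{proof}

\section{Hyperplanes near random points}\label{app:random}

We call a set $I$ of indices \emph{$r$-flat} if one hyperplane meets all cubes $x_i+rB_\infty$, $i\in I$.

\begin{lemma}\label{lem:flat}
For $r\in(0,1]$, the expected number of $r$-flat sets of size $k$ is at most $Cr^{-d}(Cnr/k)^k$. If $r$ is a constant multiple of $n^{-\sigma}$ with $\sigma>0$, then w.h.p.~every $r$-flat set has at most $C(nr+\ln n)$ elements, and at most $C$ elements if $\sigma>1$.
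\end{lemma}

\begin{proof}
It suffices to consider hyperplanes $\{\langle v,x\rangle=b\}$ with $\|v\|_2=1$ and $|b|\le2\sqrt d$. Their parameters have an $r$-net of size $Cr^{-d}$. The samples of an $r$-flat set lie within distance $Cr$ of one hyperplane of the net, and each sample does so with probability at most $Cr$. Together with $\binom nk\le(en/k)^k$ this gives the first assertion. The bound tends to zero for the stated sizes $k$.
\end{proof}

For the converse direction we use the fractional form of the Frankl--R\"odl--Pippenger theorem.

\begin{theorem}[Kahn \cite{Kahn}]\label{thm:kahn}
For all $K\ge2$ and $\eta>0$ there is a $\delta>0$ with the following property. Let $\omega\ge0$ be a function on the $K$-subsets of $\{1,\dots,n\}$ with $\sum_{I\ni i}\omega(I)\le1$ and $\sum_{I\ni i,j}\omega(I)\le\delta$ for all $i\ne j$. Then there are at least $\sum_I\omega(I)-\eta n$ pairwise disjoint sets $I$ with $\omega(I)>0$.
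\end{theorem}

We say that an affine function is \emph{of type $j$} if it has the form $x^{(j)}-\sum_{l\ne j}\vartheta_lx^{(l)}-b$ with $|\vartheta_l|\le1/(2d)$ for all $l$.

\begin{lemma}[Covering by Thin Slabs]\label{lem:cover}
Let $\tau>1$, $r:=n^{-\tau}/(8d)$, and $j\in\{1,\dots,d\}$, and let $K$ be an integer with $2\le K<\kappa$. For each $\eta_0>0$ there are w.h.p.~at most $(1/K+\eta_0)n$ functions of type $j$ such that every sample satisfies $|\ell(x_i)|\le r$ for one of these functions $\ell$.
\end{lemma}

\begin{proof}
We take $j=d$ and write $x=(x',x^{(d)})$. Each $\vartheta\in[-\frac1{2d},\frac1{2d}]^{d-1}$ partitions $X$ into at most $C/r$ slabs $\{mr\le x^{(d)}-\langle\vartheta,x'\rangle<(m+1)r\}$, $m\in\mathbb Z$. Let $\nu$ be the largest number of disjoint $K$-sets of samples such that each set lies in one slab, for some $\vartheta$ depending on the set. It suffices to show $\nu/n\to1/K$ in probability, since every remaining sample can be given its own function.

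Fix $\eta>0$ and call a slab $S$ \emph{heavy} if $P_X(S)\ge\eta r$. For each $\vartheta$, the other slabs have total mass at most $C\eta$. With $\vartheta$ uniformly distributed we define, for $|I|=K$,
\[
\omega(I):=\binom{n-1}{K-1}^{-1}\E_\vartheta\sum_{S\text{ heavy}}P_X(S)^{1-K}\,\mathbf 1\{x_i\in S\text{ for all }i\in I\}\,,
\]
as well as $W_i:=\sum_{I\ni i}\omega(I)$ and $W_{ij}:=\sum_{I\ni i,j}\omega(I)$. Then $\E(W_1\mid x_1)$ is the probability over $\vartheta$ that the slab of $x_1$ is heavy. It is thus at most $1$, and $\E W_1\ge1-C\eta$.

Next we bound the sum $\Delta$ of $\E\,\omega(I)\omega(I')$ over all pairs with $1\in I\cap I'$ and $|I\cap I'|\ge2$. Slabs $S,S'$ with slopes $\vartheta,\vartheta'$ satisfy
\[
P_X(S\cap S')\le Cr^2/\max\{\|\vartheta-\vartheta'\|_\infty,r\}\,,
\]
because on $S\cap S'$ the value $\langle\vartheta-\vartheta',x'\rangle$ ranges in an interval of length $2r$ and, given $x'$, the coordinate $x^{(d)}$ ranges in an interval of length $r$. There are at most $Cn^{2(K-1)-l}$ pairs with $|I\cap I'|=l+1$. Let $\vartheta,\vartheta'$ be independent and let $S,S'$ be the corresponding slabs of $x_1$. Integrating out the other samples shows that these pairs contribute at most
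\begin{align*}
Cn^{-l}\,\E\Bigl[\mathbf 1\{S,S'\text{ heavy}\}\Bigl(\frac{P_X(S\cap S')}{P_X(S)P_X(S')}\Bigr)^l\Bigr]
&\le C_\eta n^{-l}\int_0^1\max\{u,r\}^{-l}u^{d-2}\,du\\
&\le C_\eta n^{-l}(1+r^{d-1-l})\ln n\,.
\end{align*}
We sum over $1\le l\le K-1$ and use $nr\le1$. Since $K<\kappa$, we find
\[
\Delta\le C_\eta\bigl(n^{-1}+n^{1-K}r^{d-K}\bigr)\ln n\to0\,.
\]
If $I\cap I'=\{1\}$, then $\omega(I)$ and $\omega(I')$ are independent given $x_1$. Consequently,
\[
\E\,\mathrm{Var}(W_1\mid x_1)\le\Delta\,,\qquad\E W_1^2\le1+\Delta\,,\qquad\sum_{j\ne1}\E W_{1j}^2\le K\Delta\,.
\]

Take $\delta$ from Theorem \ref{thm:kahn}, and call $i$ \emph{bad} if $W_i>1+\eta$ or $W_{ij}>\delta$ for some $j\neq i$. This has probability at most $\Delta/\eta^2+K\Delta/\delta^2=o(1)$. By the Cauchy--Schwarz inequality, the sets containing a bad index have expected total weight at most $n\,\E[W_1\mathbf 1\{1\text{ bad}\}]=o(n)$. We set their weights to zero and divide the other weights by $1+\eta$. Since $\sum_I\omega(I)=\sum_iW_i/K$, Theorem \ref{thm:kahn} gives
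\[
\frac{\E\nu}n\ge\frac{1-C\eta}{(1+\eta)K}-\eta-o(1)\,.
\]
As $\eta$ is arbitrary and $\nu\le n/K$, the assertion follows.
\end{proof}

Our last estimate concerns the kinks of the second layer.

\begin{lemma}\label{lem:incidence}
Let $T=n^{-\sigma}$ with $\sigma>1$. W.h.p.~the following holds for all $p\ge1$ and all networks $u$ with one hidden layer of width $p$. There are at most $Cp$ indices $i$ such that $u$ is affine on $x_i+2TB_\infty$ and takes both signs on $x_i+TB_\infty$.
\end{lemma}

\begin{proof}
Consider the lattice $\Lambda:=T\mathbb Z^d\cap[-3,3]^d$, and call a lattice edge \emph{cut} if $\mathbf 1\{u>0\}$ differs at its end points. On each line, $u$ has at most $p+1$ affine pieces, so there are at most $CpT^{1-d}$ cut edges. The set $Z_u$ of points within $\|\cdot\|_\infty$-distance $2T$ of a cut edge thus satisfies $P_X(Z_u)\le C_0pT$. The cube $x_i+TB_\infty$ lies in the convex hull of $\Lambda\cap(x_i+2TB_\infty)$. For an index as in the assertion, the larger cube therefore contains a cut edge, and $x_i\in Z_u$.

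The set $Z_u$ is determined by the pattern of $\mathbf 1\{u>0\}$ on $\Lambda$. By Sauer's lemma, $|\Lambda|$ linear forms in $m$ variables produce at most $(|\Lambda|+1)^m$ such patterns. We apply this first to the activation patterns of the $p$ neurons. Once these are fixed, the values of $u$ on $\Lambda$ are linear forms in $(d+1)p+1$ variables, and we apply it again. So there are at most $n^{C_1p}$ sets $Z_u$.

Let $C\ge eC_0$ be an integer. A given set $Z_u$ contains $Cp$ samples with probability at most $(eC_0nT/C)^{Cp}\le n^{-(\sigma-1)Cp}$. For large $C$, the union bound over all sets and all $p$ is at most $\sum_{p\ge1}n^{-p}\to0$.
\end{proof}

\section{Construction of small networks}\label{app:build}

Splitting the samples into groups that share the later neurons goes back to \cite{Huang,YSJ}. We need a version that creates no spurious values between the groups.

\begin{lemma}[Sharing Neurons]\label{lem:share}
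Let $d\ge1$. Cut $X$ into stripes $X_1,\dots,X_a$ by hyperplanes $\{x^{(1)}=z_k\}$, $z_1<\dots<z_{a-1}$, and let $Z\subset X$ be a compact set that meets none of these cuts. There are functions $\chi_k:X\to[0,1]$ with $\chi_k=1$ on $Z\cap X_k$ and $\chi_k=0$ outside $X_k$ such that the following holds. Let $g$ be a sum of terms, each assigned to a stripe $k$, with at most $m$ terms per stripe.
\begin{enumerate}
\item[i)] If all terms have the form $\pm(\gamma\chi_k-|\Phi-A|)_+$, where $\Phi$ is one fixed linear combination of $q$ ReLU neurons and an affine function, then $g\in\cA_{q+(d+5)a,\,6m}$.
\item[ii)] If all terms have the form $\pm(\gamma\chi_k-\sum_{l=1}^{2d}(A_l)_+)_+$, then $g\in\cA_{(d+5)a,\,(4d+2)m,\,2m}$.
\end{enumerate}
Here the number $\gamma\ge0$ and the affine functions $A$ and $A_l$ may depend on the term.
\end{lemma}

\begin{proof}
Let $\theta>0$ be small. We let $\chi_k$ be the function of $x^{(1)}$ that vanishes outside $X_k$ and within distance $\theta$ of the cuts, equals $1$ on $X_k$ at distance at least $2\theta$ from the cuts, and is affine in between. In the first layer we use the neurons $(x^{(j)}+1)_+$, $1\le j\le d$, and for each cut the neurons
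\[
(x^{(1)}-z_k+l\theta)_+\,,\quad l=-2,\dots,2,\qquad(x^{(1)}-z_k+\theta x^{(j)})_+\,,\quad j=1,\dots,d.
\]
These are at most $(d+5)a$ neurons. Together with the constants they span a space $V$ that contains all affine functions on $X$ and all $\chi_k$. With $x^{(0)}:=1$ and $0\le j\le d$, the function
\[
\theta^{-1}\bigl((x^{(1)}-z_k+\theta x^{(j)})_+-(x^{(1)}-z_k)_+\bigr)\in V
\]
equals $x^{(j)}$ if $x^{(1)}\ge z_k+\theta$ and vanishes if $x^{(1)}\le z_k-\theta$. Given one affine function per stripe, telescoping thus yields a function in $V$ that agrees with the $k$-th of them on $\{\chi_k>0\}$ for every $k$.

After adding terms with $\gamma=0$, we can sort the terms into $2m$ groups, each having one sign and one term per stripe. For such a group let $B:=\sum_k\gamma_k\chi_k\ge0$, and let $\tilde A,\tilde A_l\in V$ combine its affine functions as just described. In case i), the sum of the group is, up to its sign,
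\[
(B-|U|)_+=(U+B)_+-2U_++(U-B)_+\,,\qquad U:=\Phi-\tilde A\,.
\]
Indeed, where $\chi_k>0$ this is the $k$-th term and the other terms vanish, and where all $\chi_k$ vanish everything is zero. So the group needs three second-layer neurons. In case ii), the sum of the group is $(B_+-\sum_l(\tilde A_l)_+)_+$ for the same reason. This needs $2d+1$ neurons in the second layer and one in the third.
\end{proof}

The next lemma cuts all spikes out of a single convex function.

\begin{lemma}\label{lem:convex}
Let $x_1,\dots,x_n\in X$ have distinct first coordinates, and let $\ell_1,\dots,\ell_q$ be affine. Suppose that for each $i$ there is a set $I_i\subset\{1,\dots,q\}$ such that
\begin{equation}\label{eq:pin}
\sum_{l\in I_i}|\ell_l(x)|>\sum_{l\in I_i}|\ell_l(x_i)|\qquad\text{for all $x\in X$ with }\|x-x_i\|_\infty\ge t\,.
\end{equation}
Then for all $b\in\R^n$ and $1\le a\le n$ there is a $g\in\cA_{q+(d+5)a,\,6\lceil n/a\rceil}$ with
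\begin{equation}\label{eq:correct}
g(x_i)=b_i\quad\text{for all }i\qquad\text{and}\qquad|g|\le\sum_i|b_i|\mathbf 1_{x_i+tB_\infty}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi:=\sum_{l\le q}|\ell_l|$, which needs $q$ neurons because $|\ell|=2\ell_+-\ell$. The convex function $\sum_{l\notin I_i}|\ell_l|$ has a supporting affine function at $x_i$. By \eqref{eq:pin} there is hence an affine $A_i$ such that $u_i:=\Phi-A_i$ vanishes at $x_i$ and is positive on the compact set $\{x\in X:\|x-x_i\|_\infty\ge t\}$. Adding a suitable small multiple of $x^{(1)}-x_i^{(1)}$ to $A_i$ keeps both properties and ensures $u_i(x_j)\ne0$ for $j\ne i$.

Cut $X$ into at most $a$ stripes with at most $\lceil n/a\rceil$ points each, take $Z=D_X$, and let $k(i)$ be the stripe of $x_i$. For large $M$, the function
\[
g:=\sum_i\sign(b_i)\bigl(|b_i|\chi_{k(i)}-M|u_i|\bigr)_+
\]
satisfies \eqref{eq:correct}. Part i) of Lemma \ref{lem:share}, applied to $M\Phi$, gives the widths.
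\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:zero}}

For small $t$, the cubes $x_i+2tB_\infty$ are disjoint and lie in $X$, and by compactness no hyperplane meets $d+1$ of them. By Lemma \ref{lem:exact}, each cube meets $d$ first-layer hyperplanes. Hence $dn\le dp_1$.

Conversely, take indices modulo $n$ and let $H_l=\{\ell_l=0\}$ be the hyperplane through $x_l,\dots,x_{l+d-1}$. Since $x_{l-1}\notin H_l$, induction on $l=i-d+1,\dots,i$ shows that $H_{i-d+1}\cap\dots\cap H_l$ is the affine hull of $x_l,\dots,x_i$. With $I_i:=\{i-d+1,\dots,i\}$ we therefore have
\begin{equation}\label{eq:cyclic}
\sum_{l\in I_i}|\ell_l(x)|=0\quad\Longleftrightarrow\quad x=x_i\,.
\end{equation}
For large $M$, the function $g:=\sum_ib_i(1-M\sum_{l\in I_i}|\ell_l|)_+$ has the required properties. Its first layer consists of the $n$ neurons $(\ell_l)_+$ and the $d$ neurons $(x^{(j)}+1)_+$.\qed

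\subsection{Proof of Theorem \ref{thm:three}}

A network with $N$ neurons has at most $(N+d+1)^2$ parameters, and its values at $x_1,\dots,x_n$ depend on them in a locally Lipschitz way. If there are fewer than $n$ parameters, the attainable values form a Lebesgue null set in $\R^n$. There are only countably many architectures, so Assumption \ref{ass} gives the lower bound almost surely.

For the upper bound we first represent $h$ by numbering its cells, as in \cite{SYZ}. In each coordinate, a continuous staircase with $\mathcal O(1/s)$ neurons computes the position of the cell, except within distance $t$ of $\Gamma_h$. An affine function of these staircases gives a map $\psi:X\to[-1,1]$ with one hidden layer that, away from this exceptional set, takes distinct constant values $\psi_j$ on the cells. Let $h_j$ be the value of $h$ on cell $j$. We apply part i) of Lemma \ref{lem:share} in dimension one, with $\Phi=0$, $Z=\{\psi_j\}_j$, at most $\lceil\sqrt J\rceil$ stripes of at most $\lceil\sqrt J\rceil$ points, and the terms $\sign(h_j)(|h_j|\chi_{k(j)}-M|\cdot-\psi_j|)_+$ for large $M$. Composing with $\psi$ gives a network $\tilde h$ with three hidden layers such that
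\begin{equation}\label{eq:hist}
|\tilde h|\le1\qquad\text{and}\qquad\tilde h=h\ \text{ at distance more than $t$ from }\Gamma_h\,.
\end{equation}
It has $\mathcal O(1/s+\sqrt J)=\mathcal O(\sqrt n)$ neurons.

Now let $b_i:=y_i-\tilde h(x_i)$, and take $Z=D_X$ and at most $\lceil\sqrt n\rceil$ stripes of at most $\lceil\sqrt n\rceil$ samples. The function
\begin{equation}\label{eq:bumps}
g(x):=\sum_ib_i\Bigl(\chi_{k(i)}(x)-\sum_{j=1}^d\sum_\pm\bigl(\pm\tfrac3t(x^{(j)}-x_i^{(j)})-2\bigr)_+\Bigr)_+\,,
\end{equation}
which is built from the spikes of \cite{MS}, satisfies \eqref{eq:correct}. By part ii) of Lemma \ref{lem:share} it needs $\mathcal O(\sqrt n)$ neurons, and $\tilde h+g$ is a $t$-inflation of $h$.\qed

\subsection{Proof of Theorem \ref{thm:two} and Corollary \ref{cor:erm}}

\noindent{\bf Lower bounds.}
Let $\tau>1/d$. We call an index $i$ \emph{regular} for $h$ if $y_i\ne h(x_i)$ and if $x_i$ has $\|\cdot\|_\infty$-distance more than $3t$ from $\partial X$, from $\Gamma_h$, and from the other samples. W.h.p.~all but $o(n)$ indices are regular, uniformly in $h$, for the following reasons.
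\begin{itemize}
\item The labels are distinct, so at most $J$ indices satisfy $y_i=h(x_i)$.
\item The expected number of samples close to $\partial X$ or to another sample is at most $C(nt+n^2t^d)=o(n)$.
\item Only $C/s\le Cn^{1/d}$ hyperplanes of $\Gamma_h$ come close to $X$. By Lemma \ref{lem:flat}, at most $Cn^{1/d}(nt+\ln n)=o(n)$ samples are close to one of them.
\end{itemize}
Let $f\in\cA_{p_1,p_2}$ be a $t$-inflation of $h$, let $i$ be regular, and let $O_i$ be the interior of $x_i+2tB_\infty$. Then $f=h(x_i)$ on $O_i\setminus(x_i+tB_\infty)$, while $f(x_i)\ne h(x_i)$. By Lemma \ref{lem:exact}, at least $d$ first-layer hyperplanes meet $O_i$.

If $\tau<1$, then by Lemma \ref{lem:flat} each hyperplane meets at most $Cnt$ of the cubes $O_i$. This gives $p_1\ge c/t$. The bound of order $\sqrt n$ is part of Theorem \ref{thm:three}.

If $\tau>1$, let $K:=\lfloor\kappa\rfloor$. Since $K+1>\kappa$, the expected number of $2t$-flat sets of size $K+1$ is at most $Cn^{K+1}t^{K+1-d}=o(n)$. We discard all indices that belong to such a set. W.h.p.~$n-o(n)$ regular indices remain, and each hyperplane meets at most $K$ of their cubes. Hence $Kp_1\ge d(n-o(n))$.

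\medskip\noindent{\bf Upper bounds.}
Following \cite{MS}, we replace the indicator function of each cell $\prod_j[z_j,z_j+s)$ of $h$ by
\[
\Bigl(1-\frac1\e\sum_{j=1}^d\bigl((z_j+\e-x^{(j)})_++(x^{(j)}-z_j-s+\e)_+\bigr)\Bigr)_+\,,\qquad\e:=\min\{t,s/3\}\,.
\]
This yields an $\tilde h\in\cA_{2dJ,J}$ that satisfies \eqref{eq:hist}. Suppose that $q$ affine functions satisfy \eqref{eq:pin}. Lemma \ref{lem:convex} with $b_i:=y_i-\tilde h(x_i)$ and $a:=\lceil\sqrt n\rceil$ then gives a $t$-inflation $\tilde h+g$, and hence
\[
N_2(h,t)\le q+C\sqrt n+(2d+1)J\,.
\]
By \eqref{eq:cyclic} we can always take $q=n$, which proves iii).

For the other parts let $r:=t/(8d)$. Suppose that for all $i$ and $j$ our list contains a function $\ell_{ij}$ of type $j$ with $|\ell_{ij}(x_i)|\le r$. For $\|x-x_i\|_\infty\ge t$ we then have
\[
\sum_j|\ell_{ij}(x)|-\sum_j|\ell_{ij}(x_i)|\ge\sum_j|\ell_{ij}(x)-\ell_{ij}(x_i)|-2dr\ge\frac{\|x-x_i\|_1}2-\frac t4>0\,,
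\]
which is \eqref{eq:pin}. Equally spaced axis-parallel hyperplanes give such a list with $q\le C/t$, and this proves ii). For $\tau>1$ we apply Lemma \ref{lem:cover} to each $j$ with $K:=\lceil\kappa\rceil-1\ge d$. This gives such a list with $q\le(d/K+\eta/2)n$, and i) follows.

\medskip\noindent{\bf Proof of the corollary.}
Since $\tau>1$ and $d\ge2$, the cubes $x_i+tB_\infty$ are w.h.p.~disjoint. All inflations constructed above have the form $\tilde h+g$ with \eqref{eq:correct}, \eqref{eq:hist}, and $|b_i|\le2$. Hence $\|f-h\|^2_{L_2(P_X)}\le C(t/s+nt^d)\le C/(ns)$.\qed

\subsection{Proof of Theorem \ref{thm:leak}}

Fix $\sigma\in(1,\tau-2\beta)$ and let $T:=n^{-\sigma}$. By Assumption \ref{ass} there is an $\eta_0>0$ with $P(|y-f^*(x)|<\eta_0)\le1/8$. W.h.p.~the conclusion of Lemma \ref{lem:incidence} holds together with the following statements.
\begin{itemize}
\item The cubes $Q_i:=x_i+2TB_\infty$ are disjoint, since $n^2T^d\to0$.
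\item At least $3n/4$ indices satisfy $Q_i\subset X$ and $|y_i-f^*(x_i)|\ge\eta_0$.
\item Every hyperplane meets at most $C$ of the cubes $Q_i$, by Lemma \ref{lem:flat}.
\end{itemize}
Let $f\in\cA_{p_1,p_2}$ with $p_1\le cn$. If $c$ is small, then for at least $n/2$ of the indices in the second item, $Q_i$ meets no first-layer hyperplane. For these indices the inputs of all second-layer neurons are affine on $Q_i$. Let $k_i$ be the number of these inputs that take both signs on $x_i+TB_\infty$. On this smaller cube, $f$ is an affine function plus a linear combination of $k_i$ ReLU neurons.

Each input is a network with one hidden layer of width $p_1$, so Lemma \ref{lem:incidence} gives $\sum_ik_i\le Cp_1p_2$. Hence one of our indices satisfies $k_i\le k:=\lceil2Cp_1p_2/n\rceil$. Since $k=\mathcal O(n^\beta)$, we have $300k^2t\le T$ for large $n$.

We write $\cE:=\cE_{w,t}(f)$ and apply Lemma \ref{lem:leak} to $\pm(f(x_i+\cdot)-f^*(x_i))$, where the sign is that of $y_i-f^*(x_i)$. As the cubes $Q_j$ are disjoint and $f^*$ is H\"older continuous, we may take $\eta=\eta_0-\cE$ and $\e=\cE+Cn^{-\alpha}$. This yields
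\[
\eta_0-\cE\le17k\,(\cE+Cn^{-\alpha})\ln(et/w)\,.
\]
Now $kn^{-\alpha}\ln(et/w)=\mathcal O(n^{\beta-\alpha}\ln n)\to0$. For large $n$ we thus obtain $\cE\ge\eta_0/(36k\ln(et/w))$. Since $p_1p_2\ge n$, we have $k\le Cp_1p_2/n$, and the assertion follows.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

W.h.p.~the cubes $x_i+tB_\infty$ are disjoint. Moreover, fix $\sigma\in(1,\tau)$. By Lemma \ref{lem:flat} there is a constant $K_0$ such that w.h.p.~no $K_0$ indices are $n^{-\sigma}$-flat. Since $2K_0t\le n^{-\sigma}$ for large $n$, each component of $\bigcup_i[x_i^{(1)}-t,x_i^{(1)}+t]$ then comes from fewer than $K_0$ samples. For every $a\le n$ we can hence cut $X$ into at most $a$ stripes with at most $n/a+K_0\le C_1n/a$ samples each, such that no cut meets $Z:=X\cap D_X^{+t}$. We use such stripes in all three parts.

\medskip\noindent\emph{Part iii).} Take \eqref{eq:bumps} with $b_i=y_i$ and $a=\lceil\sqrt n\rceil$. This function equals $y_i$ on $X\cap(x_i+\frac{2t}3B_\infty)$ and vanishes outside $D_X^{+t}$.

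\medskip\noindent\emph{Part ii).} Let $\Phi(x):=\sum_j\|x-x_j\|_1$, which needs $dn$ neurons. Let $A_i$ be a supporting affine function of $\sum_{j\ne i}\|x-x_j\|_1$ at $x_i$, and put $u_i:=\Phi-A_i$. Then $\|x-x_i\|_1\le u_i(x)\le2n\|x-x_i\|_1$. We take $a=n$ and
\[
f:=\sum_i\sign(y_i)\Bigl[\bigl((1+|y_i|)\chi_{k(i)}-2u_i/t\bigr)_+-\bigl(\chi_{k(i)}-2u_i/t\bigr)_+\Bigr].
\]
The $i$-th summand vanishes outside $x_i+tB_\infty$. It equals $y_i$ on $X\cap(x_i+wB_\infty)$ as soon as $4dnw\le t$, which holds for large $n$. Part i) of Lemma \ref{lem:share} gives the widths.

\medskip\noindent\emph{Part i).} Put $a:=\lfloor p_1/(d+5)\rfloor$ and $m:=\lfloor p_2a/(6C_1n)\rfloor$. If $m=0$, then $p_1p_2\le Cn$ and $f=0$ suffices. Otherwise $cp_1p_2/n\le m\le n^\beta$. With $v_l:=(1,l/m,\dots,(l/m)^{d-1})$ we define
\[
f:=\sum_if_i\,,\qquad f_i(x):=\frac{y_i}m\sum_{l=1}^m\Bigl(\chi_{k(i)}(x)-\frac{|\langle v_l,x-x_i\rangle|}{mw}\Bigr)_+\,.
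\]
Part i) of Lemma \ref{lem:share} with $\Phi=0$ shows $f\in\cA_{p_1,p_2}$. On $X\cap(x_i+wB_\infty)$ we have $|f_i-y_i|\le d/m$.

Suppose that $d$ terms of $f_i(x)$ are non-zero. Then the polynomial with coefficient vector $x-x_i$ is bounded by $mw$ at $d$ points of $[0,1]$ with mutual distances at least $1/m$. Lagrange interpolation gives $\|x-x_i\|_\infty\le d2^{d-1}m^dw\le t$ for large $n$. Hence $|f_i|\le d/m$ outside $x_i+tB_\infty$.

It remains to show that w.h.p., for all $m\le n^\beta$ and all $x\in X$, at most $C$ of the values $f_i(x)$ are non-zero. Take a $w$-net of $(X,\|\cdot\|_\infty)$ of size $Cw^{-d}$, and let $z$ be the net point closest to $x$. If $f_i(x)\ne0$, then $|\langle v_l,z-x_i\rangle|\le(m+d)w$ for some $l$. For fixed $m$ and $z$, these events are independent for different $i$, and each has probability at most $Cm^2w\le Ct$. The probability that $M$ of them occur for some $m$ and $z$ is thus at most $Cnw^{-d}(Cnt)^M$. This tends to zero for a large constant $M$. Altogether, $\cE_{w,t}(f)\le C/m\le Cn/(p_1p_2)$.\qed

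\end{document}
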